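# Functional Limit Theorems for Randomly Truncated Stochastic Algorithms: the critical step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chen's randomly truncated algorithm with independent samples and steps of order $n^{-\alpha}$. Its functional central limit theorem was known for $1/2<\alpha\le 1$ and noise with more than two moments. We assume that the mean field points towards a nondegenerate stable root, that the noise has locally bounded moments of some order $p>1$, and that it is attracted to a Gaussian or stable law, uniformly at the root. We prove that the normalised iterates converge to a stationary Ornstein–Uhlenbeck process whenever $\kappa/(1+p\kappa)<\alpha\le1$ (with the usual gain condition if $\alpha=1$). The explicit index $\kappa\in[0,\infty]$ compares the growth of the problem with that of the truncation sets. The threshold never exceeds $1/p$, and it vanishes if the sets grow slowly enough. The theorem covers algorithms which almost surely restart infinitely often and diverge. For every $p>1$ and $0<\kappa<\infty$, a strongly convex problem with additive noise shows that the conclusion can fail at the threshold.

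**Key words:** stochastic approximation, Chen's procedure, functional central limit theorem, slowly decreasing steps, stable laws.

## 1 Introduction

A Robbins–Monro recursion may explode when its mean field grows faster than linearly. The remedy of Chen and Zhu [7] is to keep the iterates in a compact set and, each time they try to leave it, to restart them in a larger one. No growth condition is then needed, which explains the use of this procedure in adaptive importance sampling [3].

Lelong [14] described the fluctuations of its paths. For steps of order $n^{-\alpha}$ with $1/2<\alpha\le1$, and noise bounded in $\mathbb L^p$ for some $p>2$, he showed that the normalised iterates converge in the Skorokhod space to a stationary Ornstein–Uhlenbeck process. Central limit theorems (CLTs) for the last iterate are given by Chen [6], by Lelong [15] under local moment assumptions, and by Fort [8] for controlled Markov noise. All these results concern paths which converge and are truncated finitely many times.

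More is known without truncations; see [12] for the classical functional theory. Zhang [19] needs only a Lindeberg condition, for steps $1/n$ and assuming almost sure convergence. Keslin and Wu [11] obtain a functional CLT with two moments for small constant steps, strong convexity and Lipschitz gradients. Blanchet, Mijatović and Yang [5] find stable Ornstein–Uhlenbeck limits for stochastic gradients of infinite variance. Exponents $\alpha\le1/2$ are studied in [18] for linear problems and in [13] for globally Lipschitz ones.

With only $p$ moments, almost sure convergence can fail for $\alpha\le1/p$, as Nguyen et al. [16] show. For $\alpha<1/p$, Chen's algorithm may restart infinitely often. Its compact sets then fill the whole space, and the instability they were meant to remove comes back.

Our aim is to find how small $\alpha$ can be in the functional CLT. The answer is an explicit exponent $\alpha^\star\le 1/p$, and we prove that it is optimal. The same formula applies to noise of infinite variance. Balancing the steps against the growth of the sets is a familiar idea when the sets follow a deterministic schedule [2]. Here the algorithm itself decides when they grow. The main point of the proof is that every restart has a cost, and that this cost keeps the growth under control.

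Section 2 gives the framework and the results. Section 3 proves the limit theorems through a series of lemmas. Section 4 builds the counterexample. Section 5 treats a variant of the algorithm and moving window averages.

## 2 Limit theorems for Chen's procedure

We look for the root $\theta^\star$ of $u(\theta)=\mathbb E\,U(\theta,Z)$, where $\theta\in\mathbb R^d$ and $U$ is measurable with values in $\mathbb R^d$. Let $(Z_n)$ be independent copies of $Z$, with natural filtration $(\mathcal F_n)$. Let $(\mathcal K_j)_{j\ge0}$ be a nondecreasing sequence of compact sets such that every ball lies in one of them. The steps are
$$\gamma_n=\gamma(n+1)^{-\alpha},\qquad \gamma>0,\quad 0<\alpha\le1 .$$
Starting from a deterministic $\theta_0\in\mathcal K_0$ and $\sigma_0=0$, set
$$\theta_{n+\frac12}=\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1}),\qquad
(\theta_{n+1},\sigma_{n+1})=\begin{cases}(\theta_{n+\frac12},\sigma_n)&\text{if }\theta_{n+\frac12}\in\mathcal K_{\sigma_n},\\ (\theta_0,\sigma_n+1)&\text{otherwise.}\end{cases}\tag{1}$$
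In the second case, step $n+1$ is a *truncation*. We always have $\theta_n\in\mathcal K_{\sigma_n}$. We write $\delta M_{n+1}=U(\theta_n,Z_{n+1})-u(\theta_n)$.

### 2.1 Hypotheses

The Euclidean product and norm are denoted by $(\cdot|\cdot)$ and $|\cdot|$. A prime on a vector or matrix denotes transposition.

**Hypothesis 1 (mean field).** *The function $u$ is continuous, $u(\theta^\star)=0$, and $(\theta-\theta^\star|u(\theta))>0$ for $\theta\ne\theta^\star$.*

**Hypothesis 2 (moments).** *For some $p>1$, the function $\mu(\theta)=(\mathbb E|U(\theta,Z)|^p)^{1/p}$ is bounded on compact sets.*

Let $\varphi_\theta$ be the characteristic function of $U(\theta,Z)-u(\theta)$.

**Hypothesis 3 (domain of attraction).** *There are $a\in(1,2]$, a positive function $B$ regularly varying at infinity with index $1/a$, and a centred $a$-stable Lévy process $W$ with $\mathbb E e^{\mathrm i(v|W(t))}=e^{t\psi(v)}$, such that, locally uniformly in $v$,*
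$$x\big(\varphi_\theta(v/B(x))-1\big)\longrightarrow\psi(v)\qquad\text{as }x\to\infty\text{ and }|\theta-\theta^\star|\to0 .$$

**Hypothesis 4 (behaviour at the root).** *The function $u$ is differentiable at $\theta^\star$, with Jacobian $A$. The eigenvalues of $Q=A-\zeta I$ have positive real parts, where $\zeta=0$ if $\alpha<1$ and $\zeta=(1-1/a)/\gamma$ if $\alpha=1$.*

For example, Hypothesis 3 holds if $U(\theta,Z)=u(\theta)+S(\theta)Z$, where the matrix $S$ is continuous at $\theta^\star$ and $(Z_1+\dots+Z_n)/B(n)$ converges to a centred $a$-stable law.

We now define the critical exponent. Put $q=\min(p,2)$ and
$$\chi(\theta)=\left(\frac{1+\mu(\theta)^q}{|\theta-\theta^\star|^{q-2}\,(\theta-\theta^\star|u(\theta))}\right)^{1/(q-1)},\qquad
\chi_j=1\vee\sup_{\theta\in\mathcal K_j,\ |\theta-\theta^\star|\ge1}\chi(\theta).$$
The number $\chi_j$ is finite, and steps much smaller than $1/\chi_j$ are stable on $\mathcal K_j$ (Lemma 1). The cost of the first $j$ truncations is measured by
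$$D_j=2+\sum_{i<j}r_i^{\,p},\qquad r_i=\operatorname{dist}(\theta^\star,\mathbb R^d\setminus\mathcal K_i).$$
Since $r_i\uparrow\infty$, we have $D_j\ge cj$ for some $c>0$. We set
$$\kappa=\limsup_{j\to\infty}\frac{\log\chi_j}{\log D_j}\in[0,\infty],\qquad \alpha^\star=\frac{\kappa}{1+p\kappa},\tag{2}$$
with $\alpha^\star=1/p$ if $\kappa=\infty$.

Finally, let $s_n=\gamma_1+\dots+\gamma_n$ and $k_n(t)=\max\{k:s_k\le s_n+t\}$. The normalised iterates and their interpolation are
$$\Delta_n=\frac{\theta_n-\theta^\star}{b_n},\qquad b_n=\gamma_nB(1/\gamma_n),\qquad \Delta_n(t)=\Delta_{k_n(t)} .$$

### 2.2 Main results

We write $\Longrightarrow$ for convergence in law in $\mathbb D([0,T])$, with Skorokhod's $J_1$ topology, for every $T>0$. Extending $W$ to the real line, we define the stationary Ornstein–Uhlenbeck process
$$\Delta(t)=-\int_{-\infty}^te^{-Q(t-s)}\,dW(s).$$

#### 2.2.1 Functional limit theorems for Algorithm (1)

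**Theorem 1 (finite variance).** *Take $a=2$ and $B(x)=\sqrt x$, so that $b_n=\sqrt{\gamma_n}$. Assume Hypotheses 1 and 4, and one of the following conditions.*

*(a) Hypothesis 2 holds with $p\ge2$. The variables $|U(\theta,Z)|^2$ are uniformly integrable for $\theta$ near $\theta^\star$ (this is automatic if $p>2$). The covariance of $U(\theta,Z)$ is continuous at $\theta^\star$, with value $\Sigma$.*

*(b) The sequence $(|\delta M_n|^2)$ is uniformly integrable, and $\mathbb E(\delta M_n\delta M_n'|\mathcal F_{n-1})\to\Sigma$ in probability for a deterministic $\Sigma$. In this case $\alpha^\star$ is computed with $p=2$ and $\mu=|u|$.*

*If $\alpha^\star<\alpha\le1$, then $\Delta_n(\cdot)\Longrightarrow\Delta(\cdot)$, where $W$ is a Wiener process with covariance $\Sigma$.*

The noise assumptions of [14] imply (b), and here $\alpha^\star\le1/2$. So the whole range $1/2<\alpha\le1$ of [14, Theorems 1 and 2] is covered, with no growth condition.

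**Theorem 2 (general noise).** *Under Hypotheses 1–4, if $\alpha^\star<\alpha\le1$, then $\Delta_n(\cdot)\Longrightarrow\Delta(\cdot)$.*

**Remark 1.** For any problem, sets which grow slowly enough satisfy $\log\chi_j=o(\log j)$. Then $\alpha^\star=0$, and every $\alpha\in(0,1]$ is allowed. As an illustration, take $U(\theta,Z)=\theta+\theta^3+Z$ with $Z$ centred and $p=2$, so that $\chi(\theta)\asymp\theta^2$.

| half-length of the centred interval $\mathcal K_j$ | $2^j$ | $j+1$ | $\log(j+2)$ |
|---|---|---|---|
| $\kappa$ | $1$ | $2/3$ | $0$ |
| $\alpha^\star$ | $1/3$ | $2/7$ | $0$ |

**Remark 2.** Let $U(\theta,Z)=u(\theta)+Z$ with $\mathbb E|Z|^{1/\alpha}=\infty$, which our hypotheses allow when $\alpha<1/p$. By the Borel–Cantelli lemma, $\limsup\gamma_n|Z_n|=\infty$ a.s. This forces $\sigma_n\to\infty$, so $\theta_n=\theta_0$ infinitely often. If $\theta_0\neq\theta^\star$, the limit theorems therefore apply for $\alpha^\star<\alpha<1/p$ although $\mathbb P(\theta_n\to\theta^\star)=0$.

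#### 2.2.2 Optimality of the threshold

**Theorem 3.** *Let $p>1$, $0<\alpha<1/p$, $d=1$ and $\mathcal K_j=[-r_j,r_j]$ with $0<r_j\uparrow\infty$. There are a $C^\infty$ function $u$, with $u(0)=0$ and derivative at least $1$, and a symmetric variable $Z$, such that $U(\theta,Z)=u(\theta)+Z$ satisfies Hypotheses 1–4 and $(\theta_n)$ is not tight.*

*If $r_j=(j+1)^\omega$ or $r_j=e^{\omega j}$ with $\omega>0$, this problem has $\alpha^\star=\alpha$.*

Fix $p>1$ and $\kappa_0\in[0,\infty)$. By Theorems 2 and 3, *the functional limit theorem holds for all problems satisfying Hypotheses 1–4 with $\kappa\le\kappa_0$ if and only if $\alpha>\kappa_0/(1+p\kappa_0)$.* For $p\ge2$ the counterexample satisfies condition (a), so Theorem 1(a) is optimal too.

#### 2.2.3 Two variants of the algorithm

The obstruction disappears if large increments also trigger a restart. This device comes from Andrieu, Moulines and Priouret [1].

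**Theorem 4.** *Fix $H\in(0,\infty)$, and modify (1) by also truncating when $|\theta_{n+\frac12}-\theta_n|>H$. Under Hypotheses 1–4, $\Delta_n(\cdot)\Longrightarrow\Delta(\cdot)$ for every $\alpha\in(0,1]$, whatever the value of $\kappa$.*

The moving window theorem [14, Theorem 3] extends to the same ranges.

**Corollary 1.** *In the setting of Theorem 1, 2 or 4, let $\alpha<1$ and $t>0$. Let $\hat\theta_n(t)$ be the mean of the $\theta_k$ for $n\le k<k_n(t)$. Then $(\hat\theta_n(t)-\theta^\star)/b_n$ converges in law to $t^{-1}\int_0^t\Delta(s)\,ds$.*

## 3 Proofs of Theorems 1 and 2

We take $\theta^\star=0$, and assume Hypotheses 1–4 until Section 3.3. The constants $c,C>0$ may change from line to line. Put
$$\rho=1\vee|\theta_0|,\qquad V(\theta)=(|\theta|-\rho)_+^p,\qquad h(\theta)=|\theta|^{q-2}(\theta|u(\theta)),\quad h(0)=0 .$$
Let $T_0=0$, and let $T_i\le\infty$ be the time of the $i$-th truncation. We use the standard inequality, valid for $r>1$,
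$$|y+z|^r\le|y|^r+r|y|^{r-2}(y|z)+C_r\big(|y|^{r-r\wedge2}|z|^{r\wedge2}+|z|^r\big),\tag{3}$$
where $0^0=1$ and the linear term is zero at $y=0$.

By the smooth variation theorem [4, Theorem 1.8.2], $B$ is asymptotically equivalent to a $C^1$ function satisfying
$$\frac{d\log B(x)}{d\log x}\longrightarrow\frac1a .\tag{4}$$
This replacement affects neither the hypotheses nor the conclusions, so we assume (4).

### 3.1 Technical lemmas

The first four lemmas establish the stability of the algorithm. They are the core of the proof.

**Lemma 1.** *There are $\varepsilon_0,c_0,C_0>0$ such that, for all $j$, all $\theta\in\mathcal K_j$ and all $0<g\le\varepsilon_0/\chi_j$,*
$$\mathbb E\,V(\theta-gU(\theta,Z))\le V(\theta)-c_0\,g\,\chi_j^{1-q}\,(V(\theta)\wedge1)+C_0g^p .$$

**Lemma 2.** *Let $(j_n)_{n\ge n_0}$ be deterministic and nondecreasing, with $\gamma_n\chi_{j_n}\le\varepsilon_0$ and $r_{j_n}\ge2\rho$. Let $(w_n)$ be deterministic, positive and nonincreasing, with $\sum w_n\gamma_n^p<\infty$. If $n_0\le T_i<\infty$, let $\tau_i$ be the first $n\in(T_i,T_{i+1}]$ such that $\theta_{n-\frac12}\notin\mathcal K_{j_n}$. Put $\tau_i=\infty$ if there is no such $n$ or if $T_i\notin[n_0,\infty)$. Then*
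$$\sum_{i:\ \tau_i<\infty}w_{\tau_i}\,r_{j_{\tau_i}}^{\,p}<\infty\quad\text{a.s.}$$

**Lemma 3.** *If $\alpha>1/p$, then $(\sigma_n)$ is a.s. bounded. If $\alpha\le1/p$, $\beta>1-p\alpha$ and $\beta\kappa<\alpha$, then $D_{\sigma_n}=O(n^\beta)$ a.s.*

**Lemma 4.** *If $\alpha>\alpha^\star$, then $(\theta_n)$ is tight.*

The other lemmas compare the algorithm with a linear recursion, as in [17, 8]. Since the paths need not converge, we make the comparison on a finite window. Fix $T>0$ and put $\bar n=k_n(T)$. Let $m=m_n$ be the largest integer in $[1,n]$ such that $s_n-s_m\ge\log^2m$. Then $m\to\infty$, and $s_n-s_m\le\gamma_m+\log^2(m+1)$ by maximality. Hence
$$\sum_{m<k\le\bar n}\gamma_k^q\to0,\qquad b_m^{-1}e^{-\lambda(s_n-s_m)}\to0\quad\text{for all }\lambda>0 .\tag{5}$$
Let $E_n(\delta)$ be the event that $|\theta_k|\le\delta$ for $m\le k\le\bar n$ and that no step in $(m,\bar n]$ is a truncation.

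**Lemma 5.** *If $(\theta_n)$ is tight, there is a sequence $\delta_n\to0$ such that $\mathbb P(E_n(\delta_n))\to1$.*

For any sequence $\delta_n\to0$, put $\tilde\theta_k=\theta_k\mathbf 1_{|\theta_k|\le\delta_n}$ and
$$X_k=\frac{U(\tilde\theta_{k-1},Z_k)-u(\tilde\theta_{k-1})}{B(1/\gamma_k)},\qquad L_k=-\sum_{m<l\le k}e^{-Q(s_k-s_l)}X_l .$$
The dependence on $n$ is left implicit.

**Lemma 6.** *For large $n$, $\sup_{k\ge m}\mathbb E|L_k|\le C$. Moreover, $L_{k_n(\cdot)}\Longrightarrow\Delta(\cdot)$.*

**Lemma 7.** *The variable $\mathbf 1_{E_n(\delta_n)}\max_{n\le k\le\bar n}|\Delta_k-L_k|$ tends to $0$ in probability.*

Theorem 2 follows from Lemmas 4–7.

### 3.2 Proofs of the lemmas

#### 3.2.1 Proof of Lemma 1

Put $x=(|\theta|-\rho)_+$, $\mu=\mu(\theta)$ and $y=x\theta/|\theta|$, with $y=0$ if $x=0$. Since $|\theta-y|\le\rho$, we have $V(\theta+z)\le|y+z|^p$ for all $z$. By (3),
$$\mathbb E|y-gU(\theta,Z)|^p-V(\theta)\le-pg\,x^{p-1}|\theta|^{1-q}h(\theta)+C_p\big(g^qx^{p-q}\mu^q+g^p\mu^p\big).\tag{6}$$

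Suppose first that $|\theta|\le2\rho$. Then $\mu$ is bounded, and $|\theta|^{1-q}h(\theta)$ is bounded away from zero when $x>0$. So the right side of (6) is at most
$$-2cg\,x^{p-1}+C(g^qx^{p-q}+g^p).$$
If $p\le2$, then $g^qx^{p-q}=g^p$. If $p>2$, distinguishing $x\ge Cg/c$ from $x<Cg/c$ gives $Cg^2x^{p-2}\le cg\,x^{p-1}+C_1g^p$. Since $x^{p-1}\ge V(\theta)/\rho$ and $\chi_j\ge1$, the claim holds in this case.

Suppose now that $|\theta|>2\rho$, so that $x\ge|\theta|/2\ge1$. We have
$$1+\mu^q\le\chi_j^{q-1}h(\theta),\qquad h(\theta)\le|\theta|^{q-1}\mu .$$
Thus $\mu\le\chi_j|\theta|$, and $g\mu\le x$ if $\varepsilon_0\le1/2$. It follows that
$$g^p\mu^p\le g^qx^{p-q}\mu^q\le\varepsilon_0^{q-1}g\,x^{p-q}h(\theta).$$
The first term on the right of (6) is at most $-\frac12g\,x^{p-q}h(\theta)$. If $2C_p\varepsilon_0^{q-1}\le1/4$, the whole right side is at most $-gh(\theta)/4\le-g\chi_j^{1-q}/4$. ∎

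#### 3.2.2 Proof of Lemma 2

Fix $i$ and $l\ge n_0$, and work on the event $\{T_i=l\}\in\mathcal F_l$. Put $Y_l=0$ and $Y_n=w_nV(\theta_{n-\frac12})$ for $n>l$. For $l\le n<\tau_i\wedge T_{i+1}$, we have $\theta_n\in\mathcal K_{j_n}$ and $Y_n=w_nV(\theta_n)$. At such times, Lemma 1 gives
$$\mathbb E(Y_{n+1}|\mathcal F_n)\le Y_n+C_0w_{n+1}\gamma_{n+1}^p .$$
By optional stopping and Fatou's lemma,
$$\mathbb E\big[Y_{\tau_i}\mathbf 1_{\tau_i<\infty,\ T_i=l}\big]\le C_0\,\mathbb E\Big[\mathbf 1_{T_i=l}\sum_{T_i<n\le T_{i+1}}w_n\gamma_n^p\Big].$$
The intervals $(T_i,T_{i+1}]$ are disjoint, so the right sides have a finite sum over $i$ and $l$. Finally, $|\theta_{\tau_i-\frac12}|\ge r_{j_{\tau_i}}\ge2\rho$, which gives $Y_{\tau_i}\ge2^{-p}w_{\tau_i}r_{j_{\tau_i}}^p$. ∎

#### 3.2.3 Proof of Lemma 3

Let $\alpha>1/p$. Apply Lemma 2 with $w_n=1$, a constant $j_n=j$ such that $r_j\ge2\rho$, and $n_0$ large. If there were infinitely many truncations, then $\tau_i<\infty$ for all large $i$, because $\theta_{T_{i+1}-\frac12}\notin\mathcal K_i\supset\mathcal K_j$. The series of Lemma 2 would diverge. This proves the first assertion.

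Now let $\alpha\le1/p$. Choose $\kappa_1>\kappa$ with $\beta\kappa_1<\alpha$. By (2), $\chi_j\le CD_j^{\kappa_1}$ for all $j$. Therefore, for any fixed $C_1$ and all large $n$,
$$D_j\le C_1n^\beta\quad\text{implies}\quad\gamma_n\chi_j\le\varepsilon_0 .\tag{7}$$
Choose also $\beta_1$ with $1-p\alpha<\beta_1<\min(\beta,1)$.

Early truncations may make $\mathcal K_{\sigma_n}$ so large that Lemma 1 does not apply on it. We first show that this cannot last.

**Step 1. Almost surely on $\{\sigma_n\to\infty\}$, we have $D_i\le T_i^{\beta_1}$ for infinitely many $i$.**

For large $n$, put
$$j_n=\max\{j:D_j\le n^{\beta_1}\},\qquad w_n=\frac1{j_n\,r_{j_n}^p}.$$
Then $j_n\uparrow\infty$, and $\gamma_n\chi_{j_n}\le\varepsilon_0$ by (7). The equality $j_n=j$ means that $D_j\le n^{\beta_1}<D_j+r_j^p$. With $\delta=\beta_1-1+p\alpha>0$, comparison with an integral gives
$$\sum_{n:\,j_n=j}n^{-p\alpha}\le D_j^{-\delta/\beta_1}\sum_{n:\,j_n=j}n^{\beta_1-1}\le D_j^{-\delta/\beta_1}\Big(1+\frac{r_j^p}{\beta_1}\Big).$$
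Since $D_j\ge cj$, we get $\sum_nw_n\gamma_n^p\le C\sum_jj^{-1-\delta/\beta_1}<\infty$. Lemma 2 yields
$$\sum_{i:\,\tau_i<\infty}\frac1{j_{\tau_i}}<\infty\quad\text{a.s.}\tag{8}$$
Consider a path on which all $T_i$ are finite and $D_{i+1}>T_{i+1}^{\beta_1}$ for all large $i$. Then $j_{T_{i+1}}\le i$. As $\theta_{T_{i+1}-\frac12}\notin\mathcal K_i$, it follows that $\tau_i\le T_{i+1}$ and $j_{\tau_i}\le i$ for all large $i$. The series (8) diverges on such a path, which proves Step 1.

**Step 2. Almost surely, $D_{\sigma_n}=O(n^\beta)$.**

We add the cost of past truncations to the Lyapunov function:
$$G_n=V(\theta_n)+\sum_{i<\sigma_n}(r_i-\rho)_+^p .$$
At a truncation, $V(\theta_{n+1})=0$ and $V(\theta_{n+\frac12})\ge(r_{\sigma_n}-\rho)_+^p$. So at every step
$$G_{n+1}-G_n\le V(\theta_{n+\frac12})-V(\theta_n).$$
Also $G_{T_i}\le D_i$, and $D_{\sigma_n}\le C(1+G_n)$ because $r_i\to\infty$. By (7) and Lemma 1, for all large $n$,
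$$\mathbb E(G_{n+1}|\mathcal F_n)\le G_n+C_0\gamma_{n+1}^p\quad\text{on }\{G_n\le n^\beta\}.$$

For large $N$, let $\nu$ be the first $n\ge N$ with $G_n\le n^{\beta_1}$. This time is a.s. finite: either $(\sigma_n)$ is bounded, and then so is $(G_n)$, or Step 1 applies. Let $\nu_1$ be the first $n\ge\nu$ with $G_n>n^\beta$. Optional stopping for $n^{-\beta}G_n$ between $\nu$ and $\nu_1$ gives
$$\mathbb P(\nu_1<\infty)\le N^{\beta_1-\beta}+C_0\sum_{n>N}n^{-\beta}\gamma_n^p .$$
Since $\beta+p\alpha>1$, the right side tends to $0$ as $N\to\infty$. Hence, almost surely, $G_n\le n^\beta$ for all large $n$. ∎

#### 3.2.4 Proof of Lemma 4

If $\alpha>1/p$, then $(\theta_n)$ is a.s. bounded by Lemma 3. Assume $\alpha^\star<\alpha\le1/p$. Then $\kappa<\infty$ and $(1-p\alpha)\kappa<\alpha$, so Lemma 3 applies for some $\beta$. Hence there is $\alpha_1\in(0,\alpha)$ such that, a.s., $\chi_{\sigma_l}\le l^{\alpha_1}$ for all large $l$. Put
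$$\Omega_{N,k}=\{\chi_{\sigma_l}\le l^{\alpha_1}\text{ for }N\le l\le k\},$$
so that $\mathbb P(\Omega_{N,\infty})\to1$ as $N\to\infty$. Fix $N$ so large that $\gamma_ll^{\alpha_1}\le\varepsilon_0$ for $l\ge N$.

Given $n>N$, we use a test function adapted to the terminal time $n$:
$$\ell_k=1+c_0n^{-\alpha_1(q-1)}(s_n-s_k),\qquad F_k=\frac{V(\theta_k)}{\ell_k}\wedge1,\qquad N\le k\le n .$$
We claim that, on $\Omega_{N,k}$ and for $k<n$,
$$\mathbb E(F_{k+1}|\mathcal F_k)\le F_k+C_0\gamma_{k+1}^p/\ell_{k+1}.\tag{9}$$
This is trivial if $V(\theta_k)>\ell_k$. Otherwise $V(\theta_k)\wedge1\ge V(\theta_k)/\ell_k$. Since $V(\theta_{k+1})\le V(\theta_{k+\frac12})$, Lemma 1 then gives
$$\mathbb E(V(\theta_{k+1})|\mathcal F_k)\le V(\theta_k)-(\ell_k-\ell_{k+1})\frac{V(\theta_k)}{\ell_k}+C_0\gamma_{k+1}^p ,$$
and (9) follows on dividing by $\ell_{k+1}$.

The events $\Omega_{N,k}\in\mathcal F_k$ decrease with $k$, and $\theta_N\in\mathcal K_N$. Summing (9), we obtain
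$$\mathbb E\big[(V(\theta_n)\wedge1)\mathbf 1_{\Omega_{N,\infty}}\big]\le\frac{\max_{\mathcal K_N}V}{\ell_N}+C_0\sum_{N<k\le n}\frac{\gamma_k^p}{\ell_k}.\tag{10}$$
Let $\eta_n=(n^{\alpha_1}\gamma_n)^{q-1}$, which decays like a power of $n$. For $k<n$, the inequalities $s_n-s_k\ge(n-k)\gamma_n$ and $q\alpha\le1$ give
$$\frac1{\ell_k}\le\frac{\eta_n}{c_0(n-k)\gamma_n^q},\qquad\gamma_k^p\le C\gamma_k^q\le C\gamma_n^q\,\frac nk .$$
The sum in (10) is therefore at most
$$\gamma_n^p+C\eta_n\sum_{k=1}^{n-1}\frac n{k(n-k)}\le\gamma_n^p+C\eta_n\log n\longrightarrow0 .$$
Also $1/\ell_N\to0$, since $n\gamma_n^q\ge c$. Letting $n\to\infty$ and then $N\to\infty$ shows that $V(\theta_n)\to0$ in probability. Thus $(\theta_n)$ is tight. ∎

#### 3.2.5 Proof of Lemma 5

Fix $0<\eta<R$. Let $\nu\ge m$ be a stopping time, and let $F\in\mathcal F_\nu$ be contained in $\{\nu\le n,\ |\theta_\nu|\le\eta\}$. Let $\tau$ be the first $k>\nu$ such that $|\theta_{k-\frac12}|>R$ or step $k$ is a truncation. By (3), on $\{|\theta_k|\le R\}$,
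$$\mathbb E(|\theta_{k+\frac12}|^q|\mathcal F_k)\le|\theta_k|^q-q\gamma_{k+1}h(\theta_k)+C_R\gamma_{k+1}^q .\tag{11}$$
Optional stopping and (5) give
$$R^q\,\mathbb P\big(F,\ \tau\le\bar n,\ |\theta_{\tau-\frac12}|>R\big)+\mathbb E\Big[\mathbf 1_F\sum_{\nu\le k<\tau\wedge\bar n}\gamma_{k+1}h(\theta_k)\Big]\le\eta^q+o(1).\tag{12}$$
Choose $j$ such that $\mathcal K_j$ contains the closed ball of radius $R$. A truncation with $|\theta_{\tau-\frac12}|\le R$ must be one of the first $j$ truncations, and $\sum_{i\le j}\mathbb P(m<T_i<\infty)\to0$. Hence
$$\mathbb P(F,\ \tau\le\bar n)\le(\eta/R)^q+o(1).\tag{13}$$

We use these bounds three times. Fix $0<\eta_1<\delta$.

First take $\nu=m$ and $F=\{|\theta_m|\le\eta\}$. By tightness and (13), $\liminf_n\mathbb P(F,\tau>\bar n)$ is arbitrarily close to $1$ when $\eta$ and $R/\eta$ are large. If, on this event, $|\theta_k|>\eta_1$ for all $k\in[m,n]$, then the sum in (12) is at least $(s_n-s_m)\min_{\eta_1\le|\theta|\le R}h(\theta)$, which tends to infinity. By Markov's inequality, the first $k\ge m$ with $|\theta_k|\le\eta_1$ is thus at most $n$ with probability tending to $1$.

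Next apply (13) at this stopping time, with $F=\{\nu\le n\}$ and $(\eta,R)=(\eta_1,\delta)$. We get $\limsup\mathbb P(|\theta_n|>\delta)\le(\eta_1/\delta)^q$. Hence $\theta_n\to0$ in probability.

Finally apply (13) with $\nu=m$, $F=\{|\theta_m|\le\eta_1\}$ and $R=\delta$, and let $\eta_1\to0$. This gives $\mathbb P(E_n(\delta))\to1$ for each $\delta>0$. A diagonal argument provides $(\delta_n)$. ∎

#### 3.2.6 Proof of Lemma 6

Let $\phi_k(v)=\mathbb E(e^{\mathrm i(v|X_k)}|\mathcal F_{k-1})$, and fix $a_1\in(1,a)$. For $v$ in a fixed bounded set, $n$ large and all $k>m$, we claim that
$$|\phi_k(v)-1-\gamma_k\psi(v)|\le\varepsilon_n\gamma_k,\qquad|\phi_k(v)-1|\le C\gamma_k|v|^{a_1},\tag{14}$$
where $\varepsilon_n\to0$ is deterministic.

The first bound is Hypothesis 3, and it implies the second for $|v|\ge1$. For $0<|v|<1$, put $x=1/\gamma_k$ and choose $y\ge x$ with $B(y)=B(x)/|v|$. By (4), $B(y)/B(x)\le(y/x)^{1/a_1}$, so $1/y\le\gamma_k|v|^{a_1}$. Hypothesis 3, applied to $y$ and $v/|v|$, gives $|\phi_k(v)-1|\le C/y$. This proves (14), and in the limit $|\psi(v)|\le C|v|^{a_1}$.

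Take finitely many $\mathcal F_{k-1}$-measurable vectors $v_k$, and constants $c_k$ with $|c_k|\le1$. Replacing the factors one at a time, starting from the last, gives
$$\Big|\mathbb E\,e^{\mathrm i\sum_k(v_k|X_k)}-\prod_kc_k\Big|\le\sum_k\mathbb E|\phi_k(v_k)-c_k|.\tag{15}$$

**First moments.** The matrix $e^{-Qt}$ decays exponentially. So (14) and (15), with $c_l=1$, give $|\mathbb Ee^{\mathrm i(v|L_k)}-1|\le C|v|^{a_1}$ for $|v|\le1$. Since $a_1>1$, the identity
$$\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tY)\,t^{-2}\,dt,$$
applied to each coordinate, gives $\mathbb E|L_k|\le C$.

**Finite-dimensional laws.** Put
$$N_n(t)=\sum_{m<k\le k_n(t)}e^{Q(s_k-s_n)}X_k,\qquad N(t)=\int_{-\infty}^te^{Qs}\,dW(s).$$
A finite combination $\sum_l(y_l|N_n(t_l))$ equals $\sum_{k>m}(v_k|X_k)$, where
$$v_k=f(s_k-s_n),\qquad f(s)=e^{Q's}\sum_ly_l\mathbf 1_{s\le t_l}.$$
Apply (15) with $c_k=e^{\gamma_k\psi(v_k)}$. By (14), the error is at most
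$$C\sum_{k>m}\gamma_k\min\big(\varepsilon_n+\gamma_m,\ |f(s_k-s_n)|^{a_1}\big).$$
This tends to $0$, because $f$ vanishes for large $s$ and decays exponentially at $-\infty$. Since $s_m-s_n\to-\infty$, the Riemann sums $\sum_{k>m}\gamma_k\psi(v_k)$ converge to $\int\psi(f(s))\,ds$. Hence the finite-dimensional laws of $N_n$ converge to those of $N$.

**Convergence in $\mathbb D$.** We use Aldous' criterion in the following form [10, Theorems 16.10 and 16.11]. Finite-dimensional convergence implies convergence in $\mathbb D([0,\infty))$, provided that $N_n(S_n+t_n)-N_n(S_n)\to0$ in probability for all uniformly bounded stopping times $S_n$ and all positive constants $t_n\to0$.

This increment involves the indices $k$ such that $S_n<s_k-s_n\le S_n+t_n$. That event belongs to $\mathcal F_{k-1}$, and the corresponding $\gamma_k$ add up to at most $t_n+\gamma_n$. By (14) and (15), the characteristic function of the increment at $v$ differs from $1$ by at most $C_v(t_n+\gamma_n)$. So the criterion holds. As $N$ has no fixed discontinuity, $N_n\Longrightarrow N$.

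Finally, $L_{k_n(t)}=-e^{-Q(s_{k_n(t)}-s_n)}N_n(t)$, and $s_{k_n(t)}-s_n\to t$ uniformly. The limit is therefore $-e^{-Qt}N(t)=\Delta(t)$. ∎

#### 3.2.7 Proof of Lemma 7

By (4),
$$\frac{b_k}{b_{k+1}}=1+\frac{\alpha(1-1/a)}k+o(1/k)=1+\zeta\gamma_{k+1}+o(\gamma_{k+1}).$$
On $E_n(\delta_n)$ and for $m\le k<\bar n$, Hypothesis 4 therefore gives
$$\Delta_{k+1}=e^{-Q\gamma_{k+1}}\Delta_k-X_{k+1}+\gamma_{k+1}\xi_k,\qquad|\xi_k|\le\varepsilon_n|\Delta_k|,$$
for some deterministic $\varepsilon_n\to0$. The sequence $(L_k)$ obeys the same recursion without $\xi_k$, and $L_m=0$.

For small $\lambda>0$, the formula $|x|_*=\sup_{t\ge0}e^{2\lambda t}|e^{-Qt}x|$ defines a norm with $|e^{-Qt}x|_*\le e^{-2\lambda t}|x|_*$. Put $Y_k=|\Delta_k-L_k|_*$. For large $n$,
$$Y_{k+1}\le e^{-\lambda\gamma_{k+1}}Y_k+C\varepsilon_n\gamma_{k+1}|L_k|.$$
Iterating, we find that on $E_n(\delta_n)$
$$\max_{n\le k\le\bar n}Y_k\le\frac{C\delta_n}{b_m}e^{-\lambda(s_n-s_m)}+C\varepsilon_n\sum_{m\le k<\bar n}\gamma_{k+1}e^{-\lambda(s_n-s_{k+1})_+}|L_k|.$$
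The first term tends to $0$ by (5). By Lemma 6, the second has expectation at most $C\varepsilon_n(1+T)$. ∎

### 3.3 Proof of Theorem 1

Under (a), expand $\varphi_\theta$ to second order. Uniform integrability makes the remainder uniform for $\theta$ near $0$. So Hypothesis 3 holds with $\psi(v)=-v'\Sigma v/2$, and Theorem 2 applies.

Under (b), put $\Gamma_k=1+\mathbb E(|\delta M_{k+1}|^2|\mathcal F_k)$, so that $\sup_k\mathbb E\Gamma_k<\infty$. For any $\mathcal F_k$-measurable $y$,
$$\mathbb E\big(|y-\gamma_{k+1}U(\theta_k,Z_{k+1})|^2\,\big|\,\mathcal F_k\big)\le|y-\gamma_{k+1}u(\theta_k)|^2+\gamma_{k+1}^2\Gamma_k .$$
Apply the proof of Lemma 1 to the noiseless function $u$, with $p=2$ and $\mu=|u|$. It shows that Lemma 1 holds conditionally along the algorithm, with error term $C\gamma_{k+1}^2\Gamma_k$ in place of $C_0\gamma_{k+1}^2$. The same change applies to (11). The proofs of Lemmas 2–5 only use the expectation of sums of these errors with deterministic weights, so they remain valid.

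In Lemmas 6 and 7, take $X_k=\sqrt{\gamma_k}\,\delta M_k$. Orthogonality gives $\mathbb E|L_k|^2\le C$. It also shows that the terms of $N_n$ with $s_k-s_n\le-S$ have a sum whose second moment is at most $Ce^{-cS}$.

The remaining terms form a martingale on $[-S,T]$. By uniform integrability, it satisfies Lindeberg's condition, and the conditional covariances of $\delta M_k$ converge to $\Sigma$ in $\mathbb L^1$. Its bracket therefore converges to $\int_{-S}^te^{Qs}\Sigma e^{Q's}ds$. Under these two conditions, the martingale functional CLT [9, Theorem VIII.3.33] gives convergence to $\int_{-S}^te^{Qs}dW(s)$. Letting $S\to\infty$ proves Lemma 6. The proof of Lemma 7 is unchanged. ∎

## 4 Proof of Theorem 3

We build $u$ so that, around certain times $N_k$, the noiseless recursion has an attracting cycle of period two far from the root. A single large value of the noise sends the algorithm into this cycle.

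**Construction.** Let $Z$ be symmetric, with
$$\bar F(x)=\mathbb P(|Z|>x)=(e/x)^p(\log x)^{-2},\qquad x\ge e .$$
Then $\mathbb E|Z|^p<\infty$. If $p\ge2$, the variable $Z$ has finite variance. If $p<2$, its tail is regularly varying with index $-p$. In both cases, $Z$ is attracted to a symmetric stable law of index $q$.

Starting from a large $R_1\ge r_0$, define recursively
$$J_k=\min\{j:r_j\ge4R_k\},\qquad P_k=J_kR_k^p,\qquad N_k=\big\lceil(P_k\log^4P_k)^{1/(1-p\alpha)}\big\rceil,$$
$$g_k=\gamma_{N_k},\qquad z_k=R_k/g_k,\qquad R_{k+1}=10z_k .$$
For $R_1$ large, $g_k\le1$ and $g_k\downarrow0$. Both $R_k$ and $z_k$ are then multiplied by at least $10$ at each stage.

Let $\Phi$ be an odd nondecreasing $C^\infty$ function, equal to $0$ on $[0,1]$, to $x+3$ on $[2,4]$, and to $8$ on $[5,\infty)$. Set
$$u(\theta)=\theta+\sum_{k\ge1}z_k\,\Phi(\theta/R_k).$$
The sum is locally finite. Thus $u$ is smooth, its derivative is at least $1$, and $u(\theta)=\theta$ near $0$. Hypotheses 1–4 hold.

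**The dynamics near time $N_k$.** Put $\pi_k=\bar F(z_k)$ and
$$n_k=N_k+\lceil J_k\log P_k/\pi_k\rceil,\qquad\bar n_k=n_k+\lceil1/\pi_k\rceil .$$
Since $\log z_k\le C\log P_k$, we have $N_k\pi_k\ge cJ_k\log^2P_k$. Hence $\bar n_k/N_k\to1$, and $\gamma_n/g_k\to1$ uniformly for $N_k\le n\le\bar n_k$.

For $|\theta|\le4R_k$, we have $u(\theta)=z_k\Phi(\theta/R_k)+O(R_k)$. Write $y_n=\theta_n/R_k$. Uniformly for $N_k\le n<\bar n_k$ and $|y_n|\le4$,
$$y_{n+\frac12}=y_n-\Phi(y_n)-(1+o(1))\frac{Z_{n+1}}{z_k}+o(1).$$
The function $y-\Phi(y)$ is bounded by $7$ in modulus on $[-4,4]$. It equals $y$ for $|y|\le1$, and $-3\operatorname{sign}y$ for $2\le|y|\le4$. For large $k$ and these $n$, three facts follow.

1. If $\sigma_n<J_k$ and $|Z_{n+1}|>12z_k$, then step $n+1$ is a truncation.
2. If $\sigma_n\ge J_k$, $|y_n|\le1/4$ and $\frac52z_k<|Z_{n+1}|\le\frac72z_k$, then $2\le|y_{n+1}|\le4$.
3. If $\sigma_n\ge J_k$, $2\le|y_n|\le4$ and $|Z_{n+1}|\le z_k/2$, then $2\le|y_{n+1}|\le4$.

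**Failure of tightness.** For each fixed $x>0$, $\bar F(xz_k)\sim x^{-p}\pi_k$. The number of $n\in(N_k,n_k]$ with $|Z_n|>12z_k$ is binomial, with mean equivalent to $12^{-p}J_k\log P_k$. By Chebyshev's inequality and Fact 1, $\mathbb P(\sigma_{n_k}\ge J_k)\to1$.

Suppose that $(\theta_n)$ is tight. Then $\mathbb P(\sigma_n\ge J_k,\ |y_n|\le1/4)\to1$, uniformly for $n_k\le n<\bar n_k$. For these $n$, consider the events
$$\Big\{\sigma_n\ge J_k,\ \ |y_n|\le\tfrac14,\ \ \tfrac52z_k<|Z_{n+1}|\le\tfrac72z_k,\ \ |Z_l|\le\tfrac12z_k\text{ for }n+1<l\le\bar n_k\Big\}.$$
They are disjoint. By Facts 2 and 3, each implies $|\theta_{\bar n_k}|\ge2R_k$. Adding their probabilities and using independence gives
$$\liminf_k\mathbb P(|\theta_{\bar n_k}|\ge2R_k)\ge\big((2/5)^p-(2/7)^p\big)e^{-2^p}>0 .$$
Since $R_k\to\infty$, this contradicts tightness.

**Value of $\alpha^\star$.** For $|\theta|\ge1$, we have $1+\mu(\theta)^q\le C|u(\theta)|^q$, so $\chi(\theta)\le Cu(\theta)/\theta$. If $R_l<|\theta|\le R_{l+1}$, then
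$$u(\theta)/\theta\le1+16z_l/R_l\le17/g_l.$$
Consequently, when $R_k<r_j\le R_{k+1}$,
$$\log\chi_j\le\log(C/g_k)=\Big(\frac\alpha{1-p\alpha}+o(1)\Big)\log P_k .$$

- If $r_j=(j+1)^\omega$, then $D_j\ge cR_k^{p+1/\omega}$ and $P_k\le CR_k^{p+1/\omega}$.
- If $r_j=e^{\omega j}$, then $D_j\ge cR_k^p$ and $P_k\le CR_k^p\log R_k$.

In both cases $\kappa\le\alpha/(1-p\alpha)$, that is, $\alpha^\star\le\alpha$. Since $(\theta_n)$ is not tight, Lemma 4 forces $\alpha^\star=\alpha$. ∎

## 5 Proofs of Theorem 4 and Corollary 1

### 5.1 Proof of Theorem 4

Lemmas 6 and 7 are unchanged. In the proof of Lemma 5, the new cause of truncation adds at most $C_RH^{-q}\sum_{m<k\le\bar n}\gamma_k^q=o(1)$ to (13). So it suffices to show that $(\theta_n)$ is a.s. bounded.

For large $l$, put
$$R=\rho+H+\frac{4H}{\alpha(q-1)},\qquad\lambda_l=\frac{q-1}{2H}\log\frac1{\gamma_l}.$$
Let $\rho\le|\theta|\le R$ and $0<g\le\gamma_l$. Set
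$$z=-gU(\theta,Z)\mathbf 1_{g|U(\theta,Z)|\le H},\qquad w=|\theta+z|-|\theta|.$$
Then $|w|\le|z|\le H$ and $w\le(\theta|z)/|\theta|+|z|^2$. Hypotheses 1 and 2 give $\mathbb E|z|^2\le Cg^q$ and $\mathbb Ew\le-cg+Cg^q$. Therefore
$$\mathbb Ee^{\lambda_lw}\le1-\lambda_lg\Big(c-Cg^{q-1}\big(1+\lambda_le^{\lambda_lH}\big)\Big)\le1$$
for large $l$, because $g^{q-1}e^{\lambda_lH}\le\gamma_l^{(q-1)/2}$.

Consider the process $(e^{\lambda_l|\theta_k|})_{k\ge l}$, set to zero at the first truncation after $l$ and stopped on leaving $\{\rho<|\theta|\le R\}$. By the last inequality, it is a supermartingale. Let $A_l$ be the event that $\rho<|\theta_l|\le\rho+H$ and that the algorithm then reaches $\{|\theta|>R\}$ before $\{|\theta|\le\rho\}$. No truncation occurs during such a crossing, so
$$\mathbb P(A_l)\le e^{-\lambda_l(R-\rho-H)}=\gamma_l^{2/\alpha}.$$
These bounds are summable, and a.s. only finitely many $A_l$ occur.

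An unbounded path is truncated infinitely often, so it returns infinitely often to $\{|\theta|\le\rho\}$. Its accepted increments are at most $H$, so it belongs to infinitely many $A_l$. Hence $(\theta_n)$ is a.s. bounded. ∎

### 5.2 Proof of Corollary 1

We follow the argument of [14]. Since $\alpha<1$, we have $(k_n(t)-n)\gamma_n\to t$. The ratios $\gamma_{k+1}/\gamma_n$ and $b_k/b_n$ tend to $1$, uniformly for $n\le k\le k_n(t)$. Thus
$$\Big|\frac{\hat\theta_n(t)-\theta^\star}{b_n}-\frac1t\int_0^t\Delta_n(s)\,ds\Big|\le o(1)\sup_{s\le t}|\Delta_n(s)| .$$
The supremum is tight, and integration is continuous on $\mathbb D([0,t])$. The result follows. ∎

## 6 Conclusion

For independent samples and under Hypotheses 1–4, the range of steps in the functional limit theorem for Chen's algorithm is governed by $\kappa/(1+p\kappa)$. The classical value $1/2$ is the worst case for noise of finite variance. The threshold is exact for each class of problems with $\kappa\le\kappa_0<\infty$, although an individual problem may do better. We have not settled the endpoint $\kappa=\infty$, $\alpha=1/p$, and we have not considered Markov noise.
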